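# Incentivizing Evaluation via Vanishing Access to Ground Truth: Peers Can Enforce Exactly the Learnable Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A designer who scores every evaluation against ground truth need not know what shortcuts her evaluators have, because each of them will choose the method that best trades score against effort. Ground truth is scarce, however, and peers are a doubtful substitute, since they can coordinate on cheap signals. We determine how much is lost in the substitution when the agents' signals, costs and correlations are arbitrary and unknown. For any bounded scoring rule and any spot check probability $p>0$, we give a detail-free mechanism for $n$ agents whose every equilibrium comes within a constant times the rule's Rademacher complexity of checking every report. The bound does not depend on $p$, and rewards are not scaled up. For small $p$, a matching lower bound holds for every rule, even for mechanisms that know the environment and choose the equilibrium. Thus peers can enforce a pass/fail rule exactly when it has finite VC dimension. Our mechanism penalizes agreement with the crowd. We show that mechanisms which only reward agreement lose all information as $p\to0$, even when they are hierarchical.

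## 1 Introduction

Courses, review sites and machine learning pipelines all depend on evaluations that their operators cannot afford to verify. We use peer grading as a running example. Several students read an essay, and a teaching assistant can be asked for a trusted grade, but only occasionally.

Peer-prediction mechanisms reward students by comparing their reports with one another (Miller et al., 2005; Dasgupta and Ghosh, 2013). Gao, Wright and Leyton-Brown (2016) pointed out that students can agree without reading, by grading on length, on formatting, or on a hash of the text. They studied agents with one costly, informative signal and one free, uninformative signal. For a wide range of peer-prediction mechanisms, they showed that a hybrid with spot checks needs at least as much ground truth as spot checks alone.

Real evaluators have more than two options. A student can skim, read only the conclusion, or consult a language model. Such shortcuts are partly informative, their errors are shared, and the instructor does not know what they are. Checking every report handles all of them at once. Can peers provide the same protection when checks are very rare?

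The natural proposal is a chain of trust: check a few agents, compare others with them, and continue (de Alfaro et al., 2016a). Unknown shortcuts break such chains. Each agent prefers to be slightly lazier than the agents she is compared with, and the small steps add up. We prove that this defeats every mechanism in a broad class that only rewards agreement (Theorem 2).

Our main result is that the accumulation can be cancelled exactly. We privately assign agents to tiers, of which only the last is checked. Every other agent is rewarded for resembling the next tier and differing from the first, which we call the crowd. The incentive constraints of successive tiers then telescope. In every environment and every equilibrium, the crowd does almost as well as if all of its reports were checked (Theorem 3). For exact-match grading the loss is $O(1/\sqrt n)$, however small the spot check probability. For a general rule it is at most a constant times the rule's Rademacher complexity, and this is optimal for every rule (Theorem 1).

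Two further results address practical concerns. If agents ignore gains below $\delta$, the loss grows by only $\delta\log_2(n/p)$, and the logarithmic dependence on $p$ is necessary when checks do not depend on reports (Theorem 4). If careful students grade as a teaching assistant would, three agents give a guarantee within a constant factor of full checking (Theorem 5).

## 2 Elicitation with Unknown Signals

A designer asks $n$ risk-neutral agents to evaluate one object. Reports lie in a countable set $Q$. A *spot check* reveals a trusted report $T$ in a countable set $\mathcal T$. Reports are judged by a *rule* $y:Q\times\mathcal T\to[0,1]$. One example is the *agreement rule* $y(r,t)=\mathbf 1[r=t]$. Another is a bounded proper scoring rule applied to forecasts.

**Definition 1 (environment).** An *environment* is a probability space carrying $T$, together with a finite, nonempty menu $G_i$ of *methods* for each agent $i$. A method $g$ has a cost $c(g)\ge0$. It yields a finite-valued random observation and a report $X^g\in Q$ determined by that observation.

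A method is a complete plan, so misreporting is a method, as is reading an essay only when its hash is even. Menus may differ between agents, and the joint distribution of the observations and $T$ is unrestricted. An agent who was always checked and paid $y$ would maximize

$$u(g)=\mathbb E\,y(X^g,T)-c(g).$$

We write $u_i^*=\max_{g\in G_i}u(g)$.

**Definition 2 (mechanism).** A *mechanism* proceeds as follows.

1. It tosses coins, independently of the environment. They determine a private message for each agent, from a finite set, and a *designated agent* $I$ whose report will be used.
2. Each agent sees only her own message, chooses a method, and submits its report $r_i$. The mechanism may also request a *comment* from a finite set, such as a belief report. The agent may base it on her observation in any way.
3. Using its coins and the submissions, the mechanism decides whether to spot check. It pays each agent a reward in $[0,1]$, which can depend on $T$ only if it checked.

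A mechanism is *universal* if it does not depend on the environment. It is *oblivious* if the decision to check depends only on its coins.

Utility is reward minus cost. A profile of mixed strategies is a *$\delta$-equilibrium* if no agent, given any message she may receive, can gain more than $\delta$ by deviating. An *equilibrium* is a $0$-equilibrium; one exists because the game is finite. If $g_I$ is the designated agent's method, the *loss* of a profile is

$$\mathbb E\,[\,u_I^*-u(g_I)\,].$$

Checking every report has loss zero. We will show that the loss under rare checks is governed by

$$R_y(m)=\frac1m\sup_{a,b\in Q^m}\ \mathbb E\,\sup_{t\in\mathcal T}\sum_{l=1}^m\varepsilon_l\big(y(a_l,t)-y(b_l,t)\big),$$

where the $\varepsilon_l$ are independent uniform signs. This is the worst-case Rademacher complexity of the functions $y(\cdot,t)$, in its paired form.

The closest earlier work falls into four groups.

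**Peer-insensitive mechanisms.** Gao et al. (2016) pay $y$ with probability $p$ and a constant otherwise. If a free method exists, no agent then incurs a cost above $p$. Zarkoob et al. (2019) reduce the number of checks by letting them depend on reports, but still need a probability proportional to the cost of effort.

**Hierarchical mechanisms.** De Alfaro et al. (2016a,b) and Goel and Faltings (2019) spread a bounded amount of ground truth over many agents. Their models exclude the shared errors studied here. For instance, de Alfaro et al. (2016a) require grades to depend on a submission only through its quality, and Goel and Faltings require conditionally independent reports. Ichihashi et al. (2026) derive optimal monitoring chains for a known signal structure in which shirking is uninformative.

**Mechanisms for known cheap signals.** Kong and Schoenebeck (2018) use a known hierarchy of methods. Zhang et al. (2025) and Yu and Zhang (2026) discount agreement that is explained by cheap signals which the designer can sample. Our designer needs neither a description nor a sample of the cheap signals.

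**Robust contracts.** Evaluating a contract against unknown menus of actions follows Carroll (2015, 2019). Dai and Toikka (2022) do so for teams, and use sequences of slightly cheaper actions like the one in our Theorem 2. In these models the outcome on which rewards depend is always observed.

## 3 Impossibility of Exact or Agreement-Based Enforcement

We first show that rare checks force a loss of order $R_y(n)$. The idea is to give each agent a piece of the truth about which her peers know nothing.

**Theorem 1.** *Let $R=R_y(n)>0$. There is an environment in which, for every mechanism, every equilibrium with spot check probability at most $R/(32n)$ has loss at least $R/4$.*

*Proof.* Choose $a,b\in Q^n$ and a function $t^*:\{\pm1\}^n\to\mathcal T$ such that the functions $f_l=y(a_l,\cdot)-y(b_l,\cdot)$ satisfy

$$\frac1n\,\mathbb E\sum_l\varepsilon_lf_l(t^*(\varepsilon))\ge\frac{11}{12}R.$$

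Draw uniform sign vectors $\varepsilon,\varepsilon'$ and a uniform permutation $\pi$, all independently, and let $T=t^*(\varepsilon)$. Agent $i$ has two methods. *Working* costs $c=R/8$ and reveals $(\pi(i),\varepsilon_{\pi(i)})$. *Guessing* is free and reveals $(\pi(i),\varepsilon'_{\pi(i)})$. Both methods report $a_l$ on seeing $(l,+1)$ and $b_l$ on seeing $(l,-1)$.

The score after seeing $(l,s)$ is $\frac12(y(a_l,T)+y(b_l,T))+\frac12sf_l(T)$. Hence

$$u(\text{work})-u(\text{guess})\ge\tfrac{11}{24}R-\tfrac18R=\tfrac13R.$$

Suppose that, at some message, agent $i$ works with positive probability and uses some comment rule. Let $q$ be the probability of a check given that message and action. If she instead guesses and uses the same comment rule, the joint law of the coins and all submissions is unchanged. So her expected reward on the unchecked event is unchanged, and her total expected reward falls by at most $q$. Equilibrium therefore requires $q\ge c$.

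It follows that $c\Pr(i\text{ works})\le\Pr(\text{check})\le c/(4n)$. With probability at least $3/4$ nobody works, so the loss is at least $\frac34\cdot\frac R3$. ∎

This bound allows the mechanism to know the environment, request comments, make checks depend on submissions, and select the equilibrium.

Mechanisms that only reward agreement do far worse. Take $Q=\mathcal T=\{\pm1\}$ and the agreement rule. For fixed coins, let $\Delta_i$ be agent $i$'s reward for reporting $+1$ minus her reward for reporting $-1$, as a function of the other reports and $T$. Call a mechanism *conformist* if it is oblivious, requests no comments, and every $\Delta_i$ is odd and nondecreasing in each argument. This covers output agreement, agreement with a majority, and their hybrids with spot checks. It also covers all public or secret hierarchies built from these.

**Theorem 2.** *For every $n$ and $c\in(0,\frac12)$ there are a constant $M$ and an environment with the following properties. Every agent can report $T$ exactly at cost at most $c$. Yet in every equilibrium of every conformist mechanism with spot check probability $p$, with probability at least $1-Mp$ all agents report a signal independent of $T$.*

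*Proof.* Let $\kappa=c/2$, $W=\lceil n/\kappa\rceil$, $K=\lceil2W/\kappa\rceil$ and $N=K+W-1$. Independently and uniformly draw signs $T$ and $S$, a number $U\in\{1,\dots,K\}$, and numbers $V_i\in\{0,\dots,W-1\}$. For $0\le k\le N$, method $k$ of agent $i$ observes and reports $S$ if $U+V_i\le k$, and $T$ otherwise. Thus method $0$ reports $T$ and method $N$ reports $S$.

Method $N$ is free. Call $k$ *interior* if $W\le k+1\le K$. Method $k<N$ costs $\kappa/K$ more than method $k+1$ if $k$ is interior, and $1/K$ more otherwise. So method $0$ costs at most $\kappa+2W/K\le c$.

Fix an agent $i$ and her message. Switching from $k$ to $k+1$ changes her report only when $U+V_i=k+1$ and $S\ne T$. By oddness, it changes her expected reward by

$$\tfrac12\Pr(U+V_i=k+1)\ \mathbb E[\Delta_i\mid U+V_i=k+1,\ S=1,\ T=-1].\tag{1}$$

This is at least $-1/(2K)$, so a non-interior method $k<N$ is never used.

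Now let $k$ be interior. The probability in (1) is $1/K$, and under the conditioning the vector $V$ is still uniform. Fix coins under which there is no check, and suppose the other agents all use methods numbered at least $k$. Their reports are then coordinatewise at least the sign vector $Z$ defined by $Z_j=1$ if and only if $V_j<V_i$.

The reflection $V\mapsto W-1-V$ sends $Z$ to $-Z$ unless $V_j=V_i$ for some $j\ne i$. Such a tie has probability at most $n/W\le\kappa$. By oddness and monotonicity, the conditional expectation of $\Delta_i$ in this case is at least $-\kappa$.

Let $B_k$ be the event that there is a check or some agent uses a method numbered below $k$. Let $q$ be its probability given $i$'s message. The switch gains at least

$$\frac\kappa K-\frac{\kappa+q}{2K},$$

so $i$ uses method $k$ only if $q\ge\kappa$. By Markov's inequality, $\Pr(i\text{ uses }k)\le\Pr(B_k)/\kappa$. Hence $\Pr(B_{k+1})\le(1+n/\kappa)\Pr(B_k)$ for all $k<N$. Since $\Pr(B_0)=p$, we may take $M=(1+n/\kappa)^N$. ∎

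As $p\to0$, the error probability in this environment tends to $1/2$. Checking every report would keep it at most $c$. The final counting step is in the style of the critical path argument of Kajii and Morris (1997).

## 4 Combining Disagreement with Rare Access to Ground Truth

Fix $n\ge21$ and $p\in(0,1]$. Let $h\ge1$ be the largest integer with $\frac94\,9^h\le n$, and let

$$L=h+1+\lceil\log_2(1/p)\rceil.$$

For $0\le d\le h$, let $m_d=\lceil9^{h-d-1}\rceil$. Let $w$ be the distribution on $\{0,\dots,h\}$ with $w(d)$ proportional to $(2/9)^d$.

**Definition 3 (tiered mechanism).**

*Seating.* There are two columns, each with rows $e=0,\dots,h$. Row $e$ has $9^{h-e}$ seats, so there are fewer than $n$ seats in all. The seats are filled uniformly at random. Agents left over are told so and are ignored.

*Tiers.* The first column has offset $0$. The second has offset $\Gamma\ge1$, where $\Pr(\Gamma=s)=2^{-s}$. An agent in row $e$ of a column with offset $s$ has *tier* $\min(s+e,L)$. She is told only her tier. The agents of tier $0$ form the *crowd*, and the occupant of its first seat is designated.

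*Checked rewards.* The mechanism checks exactly when some agent has tier $L$. Each such agent is paid $y(r_i,T)$.

*Other rewards.* Consider an agent $i$ in row $e$ with tier $k<L$.

1. Draw $d'$ from $w$. Set $d=d'$ if $d'>k$, and $d=e$ otherwise. Let $m=m_d$, and draw $j$ uniformly from $\{0,\dots,m-1\}$.
2. At random, choose a *panel* of $j$ other agents from her row and $m-1-j$ agents from the next row of her column.
3. At random, choose $m$ *controls* from the crowd, excluding her and the panel.
4. With $D(t)=\sum_{l\in\text{panel}}y(r_l,t)-\sum_{l\in\text{controls}}y(r_l,t)$, pay her

$$z_i=\sup_t\,[\,y(r_i,t)+D(t)\,]-\sup_tD(t).\tag{2}$$

These choices are always possible. Since $e\le k$, we have $d\ge e$. If $e=h$, then $m=1$ and the panel is empty. Otherwise $m$ is at most the size of the next row, whose agents have tier $k+1$. The crowd has $9^h\ge2m$ members.

The reward (2) lies in $[0,1]$ because $y$ does. The spot check probability is $\Pr(\Gamma\ge L-h)=2^{-(L-h-1)}\le p$. The mechanism is universal, oblivious and symmetric across agents, and it requests no comments. Decreasing $p$ adds tiers but does not add agents.

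To interpret (2), ask which trusted report would make the panel look best relative to the crowd. The agent is paid roughly as if that report were the truth. Under the agreement rule this is exact: she earns $1$ if her report maximizes its count in the panel minus its count among the controls, and $0$ otherwise.

Several ingredients are borrowed. Spreading a rare event through private ranks comes from Rubinstein (1989) and Halac et al. (2021). Paying marginal contributions to a common function is the standard way to obtain a potential game (Monderer and Shapley, 1996). The maximizing $t$ resembles a discriminator (Goodfellow et al., 2014) and the "surprisingly popular" answer of Prelec et al. (2017). The step specific to our argument is to measure every tier against the crowd at the far end of the chain.

## 5 When Can Peers Replace Ground Truth?

Fix an environment and a strategy profile of the tiered mechanism. For each agent $i$ and tier $k$, independently draw a method $g_{ik}$ from her strategy at that tier, and let $X_{ik}$ be its report. The average score and cost of tier $k$ are

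$$v_k=\frac1n\sum_i\mathbb E\,y(X_{ik},T),\qquad c_k=\frac1n\sum_i\mathbb E\,c(g_{ik}).$$

We also need to measure how well tier $k$ can be told apart from the crowd. Let $i_1,\dots,i_m,i'_1,\dots,i'_m$ be an independent, uniformly random list of distinct agents, and define

$$F_m(k)=\frac1m\,\mathbb E\sup_t\sum_{l=1}^m\big(y(X_{i_lk},t)-y(X_{i'_l0},t)\big),\qquad F(k)=\sum_{d=0}^hw(d)F_{m_d}(k).$$

The seating is designed so that all unchecked tiers face the same distribution of panel sizes.

**Lemma 1.** *Given that agent $i$ has tier $k<L$, her index $d$ has law $w$, and $j$ is uniform given $d$. Given also $d$ and $j$, her panel and controls form a uniformly random list of distinct agents other than $i$.*

*Proof.* See Appendix A. ∎

An agent can always behave as she would have behaved in the next tier. The reward she gives up by doing so is, on average, exactly a difference of values of $F$. So a tier can differ from the crowd more than the preceding tier does only by spending correspondingly more effort.

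**Lemma 2.** *In every $\delta$-equilibrium, for $0\le k<L$,*
$$F(k+1)-F(k)\le c_{k+1}-c_k+\delta.$$

*Proof.* See Appendix B. ∎

It remains to examine the two ends of the chain. If the checked tier outscores the crowd, the trusted report tells them apart. Two samples from the crowd differ only by sampling error.

**Lemma 3.** *For every strategy profile, $F(L)\ge v_L-v_0$ and $F(0)\le63\,R_y(n)$.*

*Proof.* See Appendix C. ∎

**Theorem 3 (peers can replace ground truth).** *Let $y$ be any rule, $n\ge21$ and $p\in(0,1]$. The tiered mechanism spot checks with probability at most $p$. In every environment, each of its $\delta$-equilibria has loss at most*

$$63\,R_y(n)+\delta\log_2(n/p).$$

*Proof.* Summing Lemma 2 over $k$ and applying Lemma 3 gives

$$v_L-v_0\le F(L)\le63\,R_y(n)+c_L-c_0+L\delta.$$

Let $\bar u=\frac1n\sum_iu_i^*$. An agent of tier $L$ knows that she will be paid $y(r_i,T)$, so $v_L-c_L\ge\bar u-\delta$. The designated agent is uniformly random and has tier $0$. The loss is therefore

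$$\bar u-(v_0-c_0)\le63\,R_y(n)+(L+1)\delta.$$

Finally, $L+1\le h+3+\log_2(1/p)$ and $\log_2n\ge3h+1\ge h+3$. ∎

Together, Theorems 1 and 3 determine the price of rare checks. Let $\Lambda_y(n,p)$ be the infimum, over mechanisms that check with probability at most $p$, of the worst loss over all environments and equilibria. Say that *peers can enforce $y$* if $\lim_{n\to\infty}\lim_{p\downarrow0}\Lambda_y(n,p)=0$.

**Corollary 1.** *For every rule $y$, every $n\ge21$ and every $0<p\le R_y(n)/(32n)$,*

$$\tfrac14R_y(n)\le\Lambda_y(n,p)\le63\,R_y(n).$$

*Peers can enforce $y$ if and only if $R_y(n)\to0$. For a $\{0,1\}$-valued rule, this holds if and only if the family of sets $\{r:y(r,t)=1\}$, $t\in\mathcal T$, has finite VC dimension.*

**Corollary 2.** *For every $p>0$ and $n\ge21$, every equilibrium of the tiered mechanism has loss at most $90\sqrt{\ln|\mathcal T|/n}$ when $\mathcal T$ is finite. Under the agreement rule the loss is at most $90/\sqrt n$, for any number of labels. If in addition every agent can report $T$ at cost at most $c$, the designated report is wrong with probability at most $c+90/\sqrt n$.*

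*Proof.* See Appendix D for both corollaries. ∎

In the last setting, checking every report guarantees error $c$ and no less, because agents might have a free signal with error just below $c$. The peer-insensitive mechanism guarantees nothing once $p<c$.

The tiered mechanism lies outside the class of hybrids analyzed by Gao et al. (2016), so there is no conflict with their theorem. Theorem 2 extends their warning to every conformist mechanism, and Theorem 3 shows that it does not extend to all mechanisms.

Next we show that, for fixed $n$, the term $\delta\log(1/p)$ cannot be removed.

**Theorem 4.** *Take the binary agreement rule, $\delta>0$, and any oblivious mechanism with spot check probability $p\in(0,\frac12]$. Some environment has a $\delta$-equilibrium with loss at least*

$$\frac18\min\left\{1,\ \frac{\delta\log(1/(2p))}{2\log(n+1)}\right\}.$$

*Proof.* See Appendix E. ∎

Finally, the same cancellation works with three agents if one of them is able to stand in for the trusted evaluator. Let $Q=\mathcal T$. Call a method of agent 3, with report $B$, *unbiased* if $\mathbb E\,y(X^g,B)=\mathbb E\,y(X^g,T)$ for every method $g$ of agents 1 and 2. This holds if, given the object's quality, $B$ and $T$ have the same law and each is independent of those agents' observations. Agent 3 is strategic and need not use this method.

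**Theorem 5.** *For every rule with $Q=\mathcal T$ and every $p>0$, there is a universal, oblivious three-agent mechanism with spot check probability at most $p$ and the following guarantee. If agent 3 has an unbiased method of cost at most $c$, then in every equilibrium*

$$\mathbb E\,y(r_I,T)\ \ge\ \frac12\sum_{i=1}^2\max_{g\in G_i}\big[\mathbb E\,y(X^g,T)-3c(g)\big]-6c.$$

*Proof.* See Appendix F. ∎

In the environment of Theorem 2, this mechanism has error at most $9c$ for every $p>0$, while the error of conformist mechanisms tends to $1/2$.

## 6 Conclusions and Future Work

Unknown cheap signals do not force a designer to buy ground truth at any fixed rate. With arbitrarily rare checks, peers can reproduce the effect of checking every report, up to the Rademacher complexity of the rule. No mechanism improves on this by more than a constant factor, and rewarding agreement alone cannot achieve it.

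The guarantee has limits. It concerns the crowd's reports, and the other tiers serve only to supply incentives. It is approximate, and unanimous truthful reporting need not be an equilibrium. It allows any convention agreed in advance, but not communication after tiers are announced. The characterization ranges over all menus, including ones that do not offer every report, so restricted classes of environments may admit smaller loss.

Three questions remain open. The constant 63 makes Theorem 3 numerically useful only for large groups, and we do not know the best constant. The bounds on the $\delta$ term differ by logarithmic factors in $n$. Finally, we have not shown that people or learning algorithms reach these equilibria. It may help that below tier $L$ the proof uses only one deviation per tier.

## References

- S. Boucheron, O. Bousquet and G. Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9.
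- G. Carroll (2015). Robustness and linear contracts. *American Economic Review* 105.
- G. Carroll (2019). Robust incentives for information acquisition. *Journal of Economic Theory* 181.
- T. Dai and J. Toikka (2022). Robust incentives for teams. *Econometrica* 90.
- A. Dasgupta and A. Ghosh (2013). Crowdsourced judgement elicitation with endogenous proficiency. *WWW*.
- L. de Alfaro, M. Shavlovsky and V. Polychronopoulos (2016a). Incentives for truthful peer grading. arXiv:1604.03178.
- L. de Alfaro, M. Faella, V. Polychronopoulos and M. Shavlovsky (2016b). Incentives for truthful evaluations. arXiv:1608.07886.
- X. A. Gao, J. R. Wright and K. Leyton-Brown (2016). Incentivizing evaluation via limited access to ground truth: peer-prediction makes things worse. arXiv:1606.07042.
- N. Goel and B. Faltings (2019). Deep Bayesian Trust: a dominant and fair incentive mechanism for crowd. *AAAI*.
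- I. Goodfellow et al. (2014). Generative adversarial nets. *NIPS*.
- M. Halac, E. Lipnowski and D. Rappoport (2021). Rank uncertainty in organizations. *American Economic Review* 111.
- S. Ichihashi, F. Li and D. Zou (2026). Monitoring hierarchies in knowledge production. arXiv:2609.10499.
- A. Kajii and S. Morris (1997). The robustness of equilibria to incomplete information. *Econometrica* 65.
- Y. Kong and G. Schoenebeck (2018). Eliciting expertise without verification. *EC*.
- N. Miller, P. Resnick and R. Zeckhauser (2005). Eliciting informative feedback: the peer-prediction method. *Management Science* 51.
- D. Monderer and L. Shapley (1996). Potential games. *Games and Economic Behavior* 14.
- D. Prelec, H. S. Seung and J. McCoy (2017). A solution to the single-question crowd wisdom problem. *Nature* 541.
- A. Rubinstein (1989). The electronic mail game. *American Economic Review* 79.
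- S. Szarek (1976). On the best constants in the Khinchin inequality. *Studia Mathematica* 58.
- F.-Y. Yu and Y. Zhang (2026). Speakeasy: auditing cheap signals in peer prediction. arXiv:2612.31719.
- H. Zarkoob, H. Fu and K. Leyton-Brown (2019). Report-sensitive spot-checking in peer-grading systems. arXiv:1906.05884.
- Y. Zhang, J. Pang, Z. Zhu and Y. Liu (2025). Evaluating LLM-contaminated crowdsourcing data without ground truth. *NeurIPS*.

## A Proof of Lemma 1

For $0\le e\le\min(k,h)$, agent $i$ sits in row $e$ and has tier $k$ with probability

$$\frac{9^{h-e}}n\,2^{-(k-e)}.$$

Indeed, if $e=k$ she must be in the first column. If $e<k$ she must be in the second, with $\Gamma=k-e$. This probability is proportional to $(2/9)^e$. So, given her tier, $e$ has the law of $w$ conditioned on being at most $k$.

The mechanism keeps an independent draw $d'$ from $w$ when $d'>k$, and otherwise replaces it by $e$. The result has law $w$. The index $j$ is uniform by construction.

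For the last claim, regard panels and controls as lists of seats, chosen independently of who occupies them. Condition on $\Gamma$, on $i$'s seat, and on all these choices. The other agents are still placed uniformly at random, so the occupants of the chosen seats form a uniformly random list of distinct agents other than $i$. ∎

## B Proof of Lemma 2

Fix $k<L$ and a size $m$. For $0\le j\le m$, define

$$H_j=\mathbb E\sup_t\Big[\sum_{l\le j}y(X_{i_lk},t)+\sum_{j<l\le m}y(X_{i_l,k+1},t)-\sum_{l\le m}y(X_{i'_l0},t)\Big].$$

Then $H_m=mF_m(k)$ and $H_0=mF_m(k+1)$.

Choose an agent $i$ uniformly, and condition on her having tier $k$ and indices $(d,j)$, with $m=m_d$. By Lemma 1, she, her panel and her controls form a uniformly random list of $2m$ distinct agents. This list is independent of the array of all $X_{i'k'}$. Her panel contains $j$ agents of tier $k$ and $m-1-j$ agents of tier $k+1$.

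If she follows her tier-$k$ strategy, the first term of (2) thus has expectation $H_{j+1}$. If she uses her tier-$(k+1)$ strategy instead, it has expectation $H_j$. The second term of (2) does not depend on her report. Averaged over $j$, the reward she gives up by deviating is

$$\frac1m\sum_{j=0}^{m-1}(H_{j+1}-H_j)=F_m(k)-F_m(k+1).$$

By Lemma 1, averaging over $d$ gives $F(k)-F(k+1)$. The deviation saves $c_k-c_{k+1}$ in cost on average over $i$, and no agent gains more than $\delta$ from it. Hence

$$c_k-c_{k+1}-\big(F(k)-F(k+1)\big)\le\delta.\qquad∎$$

## C Proof of Lemma 3

Substituting $t=T$ in the definition gives $F_m(L)\ge v_L-v_0$ for each $m$. This proves the first claim.

In $F_m(0)$, exchanging $i_l$ with $i'_l$ preserves the law of the list and negates the $l$-th summand. We may therefore multiply the summands by independent uniform signs without changing the expectation. Conditioning on everything except the signs gives

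$$F_m(0)\le R_y(m).\tag{3}$$

This is the usual symmetrization argument. It needs no independence between the agents' signals, because the random seating supplies the symmetry.

Next we show that, for $m\le n$,

$$R_y(m)\le2\sqrt{n/m}\;R_y(n).\tag{4}$$

Take any pairs $(a_l,b_l)_{l\le m}$ and let $f_l=y(a_l,\cdot)-y(b_l,\cdot)$. Repeat each pair $s=\lfloor n/m\rfloor\ge n/(2m)$ times, and fill the remaining positions with pairs of equal reports. This gives

$$nR_y(n)\ge\mathbb E\sup_t\sum_lS_lf_l(t),$$

where the $S_l$ are independent sums of $s$ uniform signs. Each $S_l$ has the law of $\varepsilon_l|S_l|$ for an independent sign $\varepsilon_l$. By Jensen's inequality, the right side is at least $\mathbb E|S_1|\cdot\mathbb E\sup_t\sum_l\varepsilon_lf_l(t)$. The Khinchin inequality (Szarek, 1976) gives $\mathbb E|S_1|\ge\sqrt{s/2}\ge\frac12\sqrt{n/m}$. Taking the supremum over the pairs proves (4).

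By the choice of $h$, we have $n<\frac{81}4\,9^h$, so $n/m_d\le\frac{729}4\,9^d$. Then (3) and (4) give $F_{m_d}(0)\le27\cdot3^dR_y(n)$. Finally,

$$\sum_dw(d)\,3^d=\frac73\cdot\frac{1-(2/3)^{h+1}}{1-(2/9)^{h+1}}\le\frac73,$$

so $F(0)\le63\,R_y(n)$. ∎

## D Proof of Corollaries 1 and 2

The bounds on $\Lambda_y$ and the criterion $R_y(n)\to0$ follow from Theorems 1 and 3. We use two standard facts about a set $A\subseteq\mathbb R^n$ (see Boucheron et al., 2005, Section 3).

- If $A$ is finite, then $\mathbb E\max_{x\in A}\langle\varepsilon,x\rangle\le\max_{x\in A}\|x\|_2\sqrt{2\ln|A|}$.
- If $A\subseteq\{0,1\}^n$ has VC dimension at most $v$, the same expectation is at most $C\sqrt{vn}$, for an absolute constant $C$.

Let $y$ be $\{0,1\}$-valued with VC dimension $v$. If $v$ is finite, applying the second fact separately to the $a_l$ and the $b_l$ gives $R_y(n)\le2C\sqrt{v/n}$. If $v$ is infinite, let the $a_l$ and $b_l$ be $2n$ shattered reports. For each sign vector, some $t$ makes every summand equal to $1$, so $R_y(n)=1$. This proves Corollary 1.

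For finite $\mathcal T$, the first fact gives $R_y(n)\le\sqrt{2\ln|\mathcal T|/n}$. For the agreement rule, each $f_l=y(a_l,\cdot)-y(b_l,\cdot)$ has $\sum_tf_l(t)^2\le2$, so

$$\mathbb E\sup_t\sum_l\varepsilon_lf_l(t)\le\Big(\sum_t\mathbb E\Big(\sum_l\varepsilon_lf_l(t)\Big)^2\Big)^{1/2}\le\sqrt{2n}.$$

Both loss bounds in Corollary 2 follow, since $63\sqrt2<90$. If every agent can report $T$ at cost at most $c$, then $\bar u\ge1-c$. Hence $v_0\ge v_0-c_0\ge1-c-90/\sqrt n$. ∎

## E Proof of Theorem 4

Let

$$J=1+\left\lfloor\frac{\log(1/(2p))}{\log(n+1)}\right\rfloor,\qquad\eta=\min\{\delta/2,\ 1/J\}.$$

Let $T$ be a uniform sign. All agents see a free signal $U\in\{0,\dots,J\}$, independent of $T$, with $\Pr(U=j)=\eta$ for each $j\ge1$. After seeing $U$, an agent may buy $T$ at price $\frac14$, and may report any function of what she has seen. The methods are all such plans, with their expected prices as costs.

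A *type* is an agent together with a message that she receives with positive probability. Let $A_0$ be the set of all types and $A_1=\emptyset$. For $j\ge1$, let $E_j$ be the event that there is a check or some agent's type lies in $A_j$, and let

$$A_{j+1}=\Big\{\tau:\sum_{l=1}^j\Pr(E_l\mid\tau)>1\Big\}.$$

These events depend only on the mechanism's coins. By Markov's inequality, $\Pr(E_{j+1})\le p+n\sum_{l\le j}\Pr(E_l)$. By induction, $\Pr(E_j)\le p(n+1)^{j-1}\le\frac12$ for $1\le j\le J$.

When $U=j$, let the agents play an equilibrium of the finite game in which only types in $A_j$ may buy $T$. We claim that the resulting profile is a $\delta$-equilibrium.

Given $U=j$, a type in $A_j$ has no profitable deviation. A type $\tau\notin A_j$ can gain only by buying $T$. Compare any plan that buys $T$ with the same plan applied to an independent fair sign. Outside $E_j$, there is no check and no other agent sees $T$, so the two plans earn the same expected reward on that event. The second plan is a mixture of plans allowed in the restricted game. Thus $\tau$ gains at most $\Pr(E_j\mid\tau)$.

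The indices $j\in\{1,\dots,J\}$ with $\tau\notin A_j$ form an initial segment. By the definition of $A_j$, the sum of $\Pr(E_j\mid\tau)$ over this segment is at most $2$. So $\tau$ gains at most $2\eta\le\delta$ in total, which proves the claim.

For each $j\ge1$, the designated agent does not buy $T$ with probability at least $\frac12$. She then obtains net value $\frac12$ instead of $\frac34$. The loss is therefore at least $J\eta/8$, which gives the stated bound. ∎

## F Proof of Theorem 5

Choose $L\ge1$ with $2^{-(2L-1)}\le p$. Draw $\Gamma\ge0$ with $\Pr(\Gamma=s)=2^{-s-1}$. A fair coin designates agent 1 or agent 2, who is told tier $0$. The other of the two, the *worker*, is told tier $\min(\lceil\Gamma/2\rceil,L)$. Neither is told her role. Agent 3, the *judge*, is told tier $\min(\lfloor\Gamma/2\rfloor,L)$.

Write $r$ for the worker's report. All rewards are zero except the following.

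- If $\Gamma=2k$ with $k<L$, the worker is paid $y(r,r_3)$.
- If $\Gamma=2k+1$ with $k<L$, the judge is paid $\frac12\big(1+y(r,r_3)-y(r_I,r_3)\big)$.
- If $\Gamma\ge2L-1$, the mechanism checks, and the worker is paid $\frac13y(r,T)$.

The spot check probability is $2^{-(2L-1)}\le p$.

Given any tier $k<L$, each agent is in her paid case with probability exactly $\frac13$. For agent 1 or 2 at tier $0$, the paid case has probability $\frac14$ and being designated has probability $\frac12$. In all other cases the tier corresponds to two consecutive values of $\Gamma$, and the agent is paid at the larger.

Fix an equilibrium. Define $X_{ik}$, $v_k$ and $c_k$ as in Section 5, averaging over agents 1 and 2. For $l<L$, let $B_l$ and $b_l$ be the judge's report and expected cost at tier $l$. Let $B_L$ and $b_L\le c$ be the report and cost of her unbiased method. Put

$$A(k,l)=\frac12\sum_{i=1}^2\mathbb E\,y(X_{ik},B_l).$$

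For $k<L$, agents 1 and 2 do not gain at tier $k$ by using their tier-$(k+1)$ strategies, and the judge does not gain by replacing $B_k$ with $B_{k+1}$. Thus

$$A(k,k)-A(k+1,k)\ge3(c_k-c_{k+1}),$$

$$A(k+1,k)-A(k+1,k+1)-A(0,k)+A(0,k+1)\ge6(b_k-b_{k+1}).$$

Summing both inequalities over $k=0,\dots,L-1$ gives

$$A(0,L)-A(L,L)\ge3(c_0-c_L)+6(b_0-b_L)\ge-3c_L-6c.$$

By unbiasedness, the left side equals $v_0-v_L$. Hence $v_0\ge v_L-3c_L-6c$. At tier $L$, agents 1 and 2 know that they will be paid $\frac13y(r,T)$, so each maximizes $\mathbb E\,y(X^g,T)-3c(g)$. Since $v_0=\mathbb E\,y(r_I,T)$, the theorem follows. ∎
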